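# Recursive Web Service Composition, Inherited Links, and Ramsey Theory: A New Decidable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Web service composition can be cast as conformant planning with integrity constraints and with actions that create objects. Hoffmann, Bertoli, Helmert, and Pistore showed that plan existence is undecidable even under *forward effects*, where no service revises an old fact. Their compilation into finite planning requires that no effect relates an output to an input. The usual way to admit such relations is to bound recursion.

We show that input-output links and unbounded recursion can be combined. Assume that services never revise old facts. Assume also that, for each recursive service, every effect literal mentions at most one input, and a call *supersedes* the earlier calls of that service on which it depends. Then plan existence is decidable. A concrete case is that of *inherited effects*, which includes forward services that link all their outputs to their inputs by one transitive "derived from" relation. For inherited effects, plan existence is co-2NEXPTIME-complete, although the number of constants a plan needs has no elementary bound. For link policies given by transitivity declarations, we determine exactly when plan existence is decidable.

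The proof compiles a task into a propositional formula by means of Milliken's tree theorem. It also yields a decidable extension of the Bernays–Schönfinkel–Ramsey class of first-order logic. The extension allows any quantifier alternation, provided that witnesses are related to their arguments only by lying above them in one transitive relation.

## 1. Introduction

Planning tools ordinarily work with a fixed set of objects. Web service composition (WSC) does not fit this assumption, because a service call returns new objects that may be passed to further calls. Moreover, the objects are only partly known, and an ontology constrains what they may be.

Hoffmann, Bertoli, Helmert, and Pistore (2009), henceforth HBHP, formalize this setting as conformant planning under integrity constraints. They identify *forward effects*, under which calling a service requires no belief update, and show that plan existence is undecidable nevertheless. Their compilation into finite planning needs *strictly* forward effects, which cannot mention inputs. Thus one cannot say which train a ticket is for, or which documents a summary covers. HBHP regard this as a serious limitation, and leave open how many constants a planner should create once it is lifted.

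One remedy is to forbid recursion, so that finitely many objects suffice. But basic services are recursive: a service that merges two reports returns a report, which can be merged again. Say its effect is

$$report(y)\wedge covers(y,x_1)\wedge covers(y,x_2).$$

Services with links of this form make plan existence undecidable. Now add the natural axiom that $covers$ is transitive. HBHP must exclude this axiom. We show that, if $covers$ is the only link between outputs and inputs, adding it makes plan existence decidable.

The reason is that a later merge now does everything that an earlier merge below it was asked to do. We say that it *supersedes* the earlier call. Intermediate calls can then be skipped, which is what an argument from Ramsey theory requires. Our results are as follows.

- We compile first-order theories, consisting of arbitrary universal sentences and superseding $\forall^*\exists^*$ rules, into propositional logic (Theorem 1). For recursive rules, each conjunct of the effect may mention at most one input. Such theories may have only infinite models.
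- Plan existence is therefore decidable for tasks that need no belief update and whose theory is superseding. For the concrete class of *inherited effects* it is co-2NEXPTIME-complete. It is coNP-complete if arities and the number of operators are bounded (Theorem 2).
- Even with fixed arity, plans under inherited effects may need a non-elementary number of constants (Theorem 3). So the complexity bound cannot be obtained by creating enough constants and grounding.
- For link policies given by transitivity declarations, every case not covered by inherited effects is undecidable (Theorem 4). The restriction to one input per conjunct cannot be dropped either (Proposition 1).

Section 2 provides background. Section 3 relates plans to first-order theories and defines supersession. Section 4 introduces inherited effects, Section 5 gives the compilation, and Section 6 derives the computational properties. Section 7 covers related work and Section 8 concludes. The text contains proof sketches; full proofs are in Appendix A.

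## 2. Background

### 2.1 WSC as Planning

We use the formalism $\mathcal{WSC}$ of HBHP unchanged. A *task* is a tuple $(\mathcal P,\Phi_{IC},\mathcal O,C_0,\phi_0,\phi_G)$. Here $\mathcal P$ is a set of predicates, $\Phi_{IC}$ a set of universally quantified clauses, and $C_0$ a set of constants. The formula $\phi_0$ is a conjunction of ground literals, and the goal $\phi_G$ is an existentially quantified conjunction of literals. An *operator* $o\in\mathcal O$ has input variables $X_o$, output variables $Y_o$, and conjunctions of literals $\mathrm{pre}_o$ over $X_o$ and $\mathrm{eff}_o$ over $X_o\cup Y_o$. All sets are finite. Formulas may use constants from $C_0$, and there is no equality predicate.

An *action* $a$ instantiates an operator, using pairwise distinct constants $E_a$ for the outputs. A *state* $s$ is a finite set $C_s$ of constants together with truth values for the propositions over $C_s$. The initial states are those over $C_0$ that satisfy $\Phi_{IC}\wedge\phi_0$.

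An action is *applicable* in $s$ if its inputs exist, its outputs do not, and its precondition holds. In that case $res(s,a)$ consists of the states over $C_s\cup E_a$ that satisfy $\Phi_{IC}\wedge\mathrm{eff}_a$ and change an inclusion-minimal set of old propositions (Winslett, 1988). Otherwise $res(s,a)=\{s\}$. A *trace* of an action sequence starts in an initial state and follows $res$. The sequence is a *plan* if no trace runs into an empty $res(s,a)$ and every trace ends in a state satisfying $\phi_G$.

Call a clause *uniform* if all its literals have the same variables. A task has *forward effects* if its clauses are uniform and every effect literal contains an output variable. The effects are *strictly* forward if they also contain no input variable. *Fixed arity* means a fixed bound on predicate arities and on the number of variables per operator, clause, and goal.

### 2.2 Ramsey Theory for Trees

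Let $\Delta$ be a finite nonempty alphabet. For $1\le N\le\omega$, let $\Delta^{<N}$ be the set of words of length less than $N$. We write $u\sqsubseteq v$ if $u$ is a prefix of $v$. A *strong embedding of height $N$* is a map $f:\Delta^{<N}\to\Delta^{<\omega}$ such that $|f(u)|$ depends only on $|u|$, and

$$f(u)\delta\sqsubseteq f(u\delta)\qquad\text{for all }\delta\in\Delta\text{ and }u\delta\in\Delta^{<N}.$$

Strong embeddings are closed under composition. Their images are known as strong subtrees.

**Milliken's Theorem (Milliken, 1979)** *Let $N$ be finite, and color the strong embeddings of height $N$ with finitely many colors. There is a strong embedding $g$ of height $\omega$ such that $g\circ f$ has the same color for all strong embeddings $f$ of height $N$.*

## 3. Formalizing Supersession

### 3.1 Tasks and Theories

We use first-order logic with predicates and constants, without equality. If there are no constants, a model may be empty.

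A *theory* $T$ is a finite set of universal sentences together with a finite set of *rules* $o$ of the form

$$\forall\bar x,\bar z:\ \mathrm{pre}_o(\bar x,\bar z)\Rightarrow\exists\bar y:\mathrm{eff}_o(\bar x,\bar y),$$

where $\mathrm{pre}_o$ and $\mathrm{eff}_o$ are quantifier-free. The variables $\bar x$ are the inputs that occur in the effect. We call them the *linked inputs*. The *theory of a task* has the universal sentences $\Phi_{IC}$, $\phi_0$ and $\neg\phi_G$, and one rule per operator.

**Definition 1** *A task is* update-free *if, whenever an action $a$ is applicable in a reachable state $s$, some state over $C_s\cup E_a$ satisfies $\Phi_{IC}\wedge\mathrm{eff}_a$ and agrees with $s$ on all old propositions.*

In that case $res(s,a)$ is exactly the set of these extensions of $s$. By Lemma 1 of HBHP, tasks with forward effects and no inconsistent actions are update-free.

**Lemma 1 (Plans and Models)** *An update-free task has a plan iff its theory is unsatisfiable.*

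**Proof Sketch:** This is a version of Herbrand's theorem. A model tells the environment how to answer every call while avoiding the goal. If no plan exists, calling all services forever produces such a model. □

### 3.2 Runs

Let $M$ be a model of $T$. A *call* of rule $o$ is a pair $\kappa=(o,\bar d)$ with $M\models\exists\bar z:\mathrm{pre}_o(\bar d,\bar z)$. A *run* of $T$ is a model $M$ together with a tuple $out(\kappa)$ for every call $\kappa=(o,\bar d)$, such that $M\models\mathrm{eff}_o(\bar d,out(\kappa))$.

A call $\kappa$ *feeds* $(o',\bar d')$ if some entry of $out(\kappa)$ occurs in $\bar d'$. We write $<$ for the transitive closure of feeding and $\le$ for its reflexive transitive closure. Feeding may have cycles.

A rule is *separable* if its effect is a conjunction of formulas that each contain at most one input variable.

**Definition 2** *A run is* superseding *if, for all calls $\kappa=(o,\bar d)$ and $\kappa'=(o,\bar d')$ of the same rule with $\kappa<\kappa'$:*

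1. *$o$ is separable, and*
2. *$M\models\mathrm{eff}_o(\bar d,out(\kappa'))$.*

*A theory is* superseding *if it is unsatisfiable or has a superseding run.*

The definition restricts only rules that recur along a chain of calls. It does not restrict the form of preconditions or of universal sentences.

## 4. Inherited Effects

### 4.1 $\mathcal{WSC}|_{inh}$ and its Semantics

We first extend forward effects by axioms that propagate links.

**Definition 3** *A task is* linked*, with respect to a set $L$ of binary* link predicates*, if:*

1. *Every effect literal contains an output variable. Those with a predicate from $L$ have the form $r(y,x)$ with $y$ an output and $x$ an input.*
2. *Every constraint is either a uniform clause without link predicates, or a* chain axiom *$\forall x,y,z: r'(z,y)\wedge r(y,x)\Rightarrow r''(z,x)$ with $r,r',r''\in L$.*
3. *$res(s,a)\ne\emptyset$ for every reachable state $s$ and action $a$.*

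The last item is a consistency assumption, like the one HBHP make for their compilation. With $L=\emptyset$, the first two items define forward effects.

A linked input $x$ of $o$ has *label* $\lambda\subseteq L$ if the effect literals containing $x$ are exactly the atoms $r(y,x)$ with $r\in\lambda$ and $y\in Y_o$.

The *feeding graph* has the operators as vertices. To test for an edge from $o$ to $o'$, rename their variables apart and identify one output of $o$ with one linked input of $o'$. The edge is present if $\Phi_{IC}\wedge\mathrm{eff}_o\wedge\mathrm{pre}_{o'}$ is satisfiable for some such identification. This test is decidable. Typically, edges are excluded because the ontology declares the relevant concepts disjoint.

**Definition 4** *A linked task has* inherited effects *if every strongly connected component $D$ of its feeding graph that contains a cycle (possibly a loop) satisfies the following.*

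1. *Every linked input of an operator in $D$ has a label.*
2. *For all such labels $\lambda,\mu$ and every $r\in\lambda$, there is $r'\in\mu$ such that $\Phi_{IC}$ contains the axiom $r'(z,y)\wedge r(y,x)\Rightarrow r(z,x)$.*

*The set of these tasks is denoted $\mathcal{WSC}|_{inh}$.*

**Lemma 2 (Semantics of $\mathcal{WSC}|_{inh}$)** *Every linked task is update-free. If it has inherited effects, then every run of its theory is superseding.*

**Proof Sketch:** New links point from new constants to old ones, so chain axioms derive nothing between old constants. Within a component, Definition 4 passes each link down every chain of calls. □

### 4.2 Modeling Power

Consistent tasks with strictly forward effects have no linked inputs, and hence have inherited effects. Operators outside the cycles of the feeding graph may have arbitrary forward effects. This admits HBHP's $ticketFor(y,x)$, given that tickets are not trains.

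**Example 1** *HBHP observe that strictly forward effects cannot directly express a request for one presentation of two proteins $c,c'$. Let $covers$ be a transitive link predicate, and add the uniform clause $compatible(x_1,x_2)\vee conflicting(x_1,x_2)$. Take these operators:*

- **getInfo** *has precondition $protein(x)$ and effect $report(y)\wedge covers(y,x)$.*
- **merge** *has precondition $report(x_1)\wedge report(x_2)\wedge compatible(x_1,x_2)$ and effect $report(y)\wedge covers(y,x_1)\wedge covers(y,x_2)$.*
- **reconcile** *is like* **merge***, with $conflicting$ in place of $compatible$.*

*The goal is $\exists y:covers(y,c)\wedge covers(y,c')$. Every linked input has label $\{covers\}$, so the task has inherited effects.*

The restriction on integrity constraints does not limit the clauses that can occur in the theory of a task. Let the goal be $\exists y:Alarm(y)$, for a new predicate $Alarm$, and let $\Psi$ be any finite set of universally quantified clauses. For each clause, add an operator whose precondition negates its literals and whose effect is $Alarm(y)$. As the theory contains $\forall y:\neg Alarm(y)$, these rules are equivalent to $\Psi$. We call this *monitoring* $\Psi$. The new operators have no linked inputs, so they lie on no cycle of the feeding graph.

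For example, take one constant, an operator with empty precondition and effect $later(y,x)$, and transitivity of $later$. Monitor $\neg later(x,x)$. The theory is satisfiable, and each of its models contains an infinite chain.

## 5. Compilation to Propositional Satisfiability

HBHP reserve one tuple of potential constants per operator, and use a predicate $Ex$ to say which of them exist. We keep this idea, but arrange infinitely many potential constants in trees. We then show that only finitely many configurations of them need to be distinguished.

Fix a theory $T$ with $n$ rules and at most $w\ge1$ variables per sentence. Adding a trivial rule if necessary, we assume $n\ge1$.

### 5.1 Trees of Potential Constants

A *slot* is a pair $(o,j)$, standing for the $j$-th output of rule $o$. A *direction* is a pair $(o,\pi)$, where $\pi$ is a partial map from the positions of the linked inputs of $o$ to slots. Let $\Delta$ be the set of directions.

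For $1\le N\le\omega$ we define *terms* over $\Delta^{<N}$, in layers $0,\dots,n$. Layer 0 consists of the constants of $T$. For $1\le k\le n$:

- A *root* of layer $k$ is a triple $\rho=(k,o,\bar t)$, where $\bar t$ contains one term of layer less than $k$ for each linked input of $o$.
- A *node* is a pair $\nu=(\rho,u)$ with $u\in\Delta^{<N}$.
- A term of layer $k$ is a pair $(\nu,\sigma)$ of such a node and a slot.

We write $\nu[o]$ for the tuple of terms $(\nu,(o,j))$, over all outputs $j$ of $o$. So each node has room for the outputs of one call of each rule.

Let $\bar t$ be a tuple of terms for the linked inputs of $o$. The *nodes of $\bar t$* are those $\nu$ for which some entry $t_i$ has the form $(\nu,\sigma)$. For such a node, let

$$dir(o,\bar t,\nu)=(o,\ \{i\mapsto\sigma\mid t_i=(\nu,\sigma)\}).$$

A *menu* for $(o,\bar t)$ is a set of nodes obtained by choosing:

- for each $k\in\{1,\dots,n\}$ that exceeds the layers of all entries of $\bar t$, one node with root $(k,o,\bar t)$;
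- for each node $\nu=(\rho,u)$ of $\bar t$, one node $(\rho,v)$ with $u\,dir(o,\bar t,\nu)\sqsubseteq v$.

For finite $N$ there may be no menu. For $N=\omega$ there always is one.

Regard the atoms $Ex(t)$ and $P(\bar t)$, for predicates $P$ of $T$, as propositional variables. Write $Ex(\bar t)$ for the conjunction of all $Ex(t_i)$. The set $\Gamma_N$ consists of the following formulas over $\Delta^{<N}$.

**(G1)** $Ex(c)$, for each constant $c$.

**(G2)** $Ex(\bar t)\Rightarrow\psi(\bar t)$, for each universal sentence $\forall\bar x:\psi$ of $T$ and all $\bar t$.

**(G3)** For each rule $o$, all $\bar t,\bar t'$, and *every* menu $W$ for $(o,\bar t)$:

$$Ex(\bar t,\bar t')\wedge\mathrm{pre}_o(\bar t,\bar t')\ \Rightarrow\ \bigvee_{\nu\in W}\big(Ex(\nu[o])\wedge\mathrm{eff}_o(\bar t,\nu[o])\big).$$

Condition (G3) is stronger than the rule itself, since it demands a witness on every menu. This is what lets it survive the passage to a subtree. The core of the paper is that it can be met.

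**Lemma 3 (Selection)** *If $T$ has a superseding run, then $\Gamma_N$ is satisfiable for every finite $N$.*

**Proof Sketch:** The set of rules that can still be called downstream shrinks along a chain of calls. Its size determines the layer in which a call is served. We fill the nodes of a layer one at a time. At each node we move downstream, within the layer, until the current call depends on as many previously selected objects as possible. By supersession, a single choice per direction then serves all calls whose most recently selected input lies at that node. □

### 5.2 Compilation

For a list $\bar u$ of words, let $Lev(\bar u)$ be the set of lengths of the longest common prefixes of $u_i$ and $u_j$, including the case $i=j$. Number the positions in a word from 0. The *shape* $sh(\bar u)$ is obtained by deleting, from every word, the letters at positions outside $Lev(\bar u)$.

For an atom $A$, list all words occurring in it, including those nested in roots. Replacing this list by its shape gives an atom $sh(A)$. For a formula $\phi$, obtain $sh(\phi)$ by doing so to each atom separately.

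The following facts are standard (see Todorcevic, 2010, Chapter 6). We prove them for completeness.

**Lemma 4 (Shapes)** *Every strong embedding $f$ is injective, satisfies $u\delta\sqsubseteq v$ iff $f(u)\delta\sqsubseteq f(v)$, and satisfies $sh(f(\bar u))=sh(\bar u)$. For every list $\bar u$ of $m\ge1$ words there is a strong embedding $f$ of height at most $m^2$ with $f(sh(\bar u))=\bar u$.*

Put $Q=(n+2w)\,n\,w^n$ and $H=Q^2$. The *compilation* of $T$ is the finite set

$$\Gamma^*=\{sh(\phi)\mid\phi\in\Gamma_H\}.$$

**Theorem 1 (Soundness and Completeness of Compilation)** *Let $T$ be any theory.*

1. *If $\Gamma^*$ is satisfiable, then $T$ is satisfiable.*
2. *If $T$ has a superseding run, then $\Gamma^*$ is satisfiable.*
3. *$\Gamma^*$ can be computed in doubly exponential time, and in polynomial time if $n$ and $w$ are bounded.*

**Proof Sketch:** An assignment to shapes induces an assignment satisfying $\Gamma_\omega$, whose existing terms form a model of $T$. Conversely, Lemma 3 and compactness give an assignment satisfying $\Gamma_\omega$. By Milliken's theorem, it depends only on shapes within some strong subtree. □

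## 6. Computational Properties

### 6.1 Plan Existence

In the following decision problems, the input is assumed to belong to the stated class.

**Theorem 2 (Plan Existence)** *For update-free tasks with a superseding theory, plan existence is in co-2NEXPTIME. For $\mathcal{WSC}|_{inh}$ it is co-2NEXPTIME-complete, even with fixed arity. With fixed arity and a bounded number of operators, it is coNP-complete.*

**Proof Sketch:** A plan exists iff $\Gamma^*$ is unsatisfiable. For hardness, repeated pairing builds a doubly exponential counter, on which we monitor a tiling. □

Hardness holds already for an acyclic feeding graph. So superseding recursion adds nothing to the worst-case complexity.

Theorem 1 also has a purely logical consequence. Fix a binary predicate $\prec$, and let $\bar x\prec\bar y$ abbreviate $\bigwedge_{i,j}x_i\prec y_j$. *Upward formulas* are built from literals, which may use constants and equality, by means of $\wedge$, $\vee$, $\forall$, and the construct

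$$\exists\bar y:\ \bar x\prec\bar y\ \wedge\ \psi(\bar y).$$

Here $\psi$ is an upward formula whose free variables are among $\bar y$. The tuple $\bar x$ is disjoint from $\bar y$ and may be empty.

**Corollary 1 (Upward Sentences)** *Satisfiability of upward sentences, over structures in which $\prec$ is transitive, is in 2NEXPTIME.*

Empty $\bar x$ gives all sentences of the Bernays–Schönfinkel–Ramsey class. The fragment also expresses that an order is unbounded, that it is directed, or that it branches above every point, alongside any universal axioms on further relations.

### 6.2 The Number of Constants

By Theorem 2, a sufficient supply of constants can be computed from a task with inherited effects: decide whether a plan exists, and if so search for one. That supply can be very large. Let $b_1=8$ and $b_{k+1}=2^{b_k/2}$. This sequence begins $8,16,256,2^{128}$ and outgrows every elementary function.

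**Theorem 3 (Constants Needed in $\mathcal{WSC}|_{inh}$)** *There are solvable $\mathcal{WSC}|_{inh}$ tasks $\tau_1,\tau_2,\dots$ of fixed arity, with $\tau_k$ of size polynomial in $k$, such that every plan for $\tau_k$ uses at least $b_k$ output constants.*

**Proof Sketch:** The planner builds a chain and objects representing its increasing $k$-tuples. The environment colors the tuples, and the goal is to find two consecutive tuples of equal color. Ramsey's theorem guarantees success, but only on a very long chain. □

### 6.3 Limits of Decidability

A *link policy* consists of a finite set $L$ of link predicates, a subset $L_t$ declared transitive, and a set $\Lambda$ of nonempty subsets of $L$. A linked task *follows* the policy if its chain axioms are exactly the transitivity axioms for $L_t$, and every linked input has a label in $\Lambda$.

**Theorem 4 (Dichotomy for Link Policies)** *Plan existence for the tasks following a given policy is decidable if $\Lambda=\emptyset$, or if $\Lambda=\{\lambda\}$ with $\lambda\subseteq L_t$. For every other policy it is undecidable.*

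**Proof Sketch:** The decidable cases have inherited effects. In every other case, some services generate a successor relation, and we monitor a tiling of its square. □

In particular, two independent transitive link predicates already give undecidability. So condition 2 of Definition 2 cannot be dropped. Neither can condition 1.

**Proposition 1 (Separability is Needed)** *Plan existence is undecidable for update-free tasks in which every run of the theory satisfies condition 2 of Definition 2.*

## 7. Related Work

The formalism, potential constants, and the predicate $Ex$ are due to HBHP. Corrêa, De Giacomo, Helmert, and Rubin (2024) study object creation in classical planning, where plan existence is again undecidable in general. Decidability for data-aware processes and for planning over ontologies is commonly obtained by bounding the objects per run or per state (Bagheri Hariri et al., 2013; Calvanese et al., 2016). Those frameworks allow old facts to change, which we do not. Our states, on the other hand, grow without bound.

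Our rules are a form of existential rules. The main decidability criteria there are finite universal models, query rewritability, and models of finite width (Baget et al., 2011; Feller et al., 2023). Transitivity is usually an obstacle in that literature (Baget et al., 2015; Amarilli et al., 2018). Here it is the source of decidability, and arbitrary universal sentences may be added to the theories of Lemma 2. The complexity in Theorem 2 matches that of acyclic disjunctive rules (Carral, Dragoste, & Krötzsch, 2017). Our hardness proof reuses the pairing construction of Calì, Gottlob, and Pieris (2012).

In verification, the Bernays–Schönfinkel–Ramsey class is extended by stratified quantifier alternation, which excludes cycles and retains finite models (Abadi, Rabinovich, & Sagiv, 2010; Padon et al., 2017). The closest work allowing cycles concerns the ordered self-cycle fragments (Elad, Padon, & Shoham, 2024; Elad & Shoham, 2026). There, every symbol other than the order has at most one argument of the infinite sort. Corollary 1 has no such restriction. It restricts the position of witnesses instead, and we do not claim to subsume those fragments.

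Choosing maximal witnesses in a transitive structure is an idea from modal logic (Fine, 1985; Zakharyaschev, 1996), and Lemma 3 is indebted to it. Michaliszyn and Otop (2013) show that modal logic is decidable over every class of transitive frames defined by a universal sentence. Corollary 1 extends their result on general satisfiability to universal axioms over arbitrary further predicates, and to witnesses for several arguments at once.

Deciding universal sentences through homogeneous substructures goes back to Ramsey (1930). Modern forms of the method are given by Bodirsky, Pinsker, and Tsankov (2013) and Klin et al. (2015). Section 5.2 follows this pattern. Our contribution is the step that makes it apply: supersession turns recursive existential requirements into universal conditions on finitely many layers of trees.

## 8. Discussion

Links between inputs and outputs need not make recursive composition undecidable. In update-free tasks, it suffices that recursive effects are separable and that later calls supersede earlier ones. Plan existence then has elementary complexity, even though plans need not have elementary size.

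The results have limits. The compilation decides plan existence but does not produce short plans, and we have not evaluated it in practice. The dichotomy concerns transitivity declarations; we have no classification for arbitrary chain axioms. HBHP also ask whether their framework can accommodate existential quantification. Theorem 1 handles superseding existential axioms at the level of entailment, but says nothing about belief update with them. Finally, we leave open an explicit upper bound to match Theorem 3.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $M$ be a model of the theory, and fix an action sequence. Given a map $h$ from a set $C\supseteq C_0$ of constants to $M$, with $h(c)=c^M$ on $C_0$, its *pullback* is the state over $C$ in which $P(\bar c)$ holds iff $M\models P(h(\bar c))$. Since there is no equality, every pullback satisfies the universal sentences $\Phi_{IC}$, $\phi_0$ and $\neg\phi_G$.

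We build a trace of pullbacks, starting with $C=C_0$. An inapplicable action changes nothing. If an action is applicable, its precondition holds in $M$ for the images of its inputs. Extend $h$ by sending its outputs to witnesses for the corresponding rule. The new pullback satisfies the effect and the constraints, and changes no old proposition, so it is a possible result. The trace ends outside the goal. Hence no plan exists.

Conversely, suppose that no plan exists. Define an action sequence in infinitely many finite rounds. Each round has one action, with fresh outputs, for every operator and every input tuple drawn from $C_0$ and the outputs of earlier rounds. As the task is update-free, results are nonempty and only extend states. So for each $i$, some trace of the first $i$ rounds ends outside the goal. The goal is existential, so all states of that trace are outside it.

By König's lemma, some trace of all rounds avoids the goal. The union $M$ of its states satisfies the universal sentences. Suppose a tuple of $M$ satisfies $\mathrm{pre}_o$. It exists at the end of some round, and the corresponding action of the next round is applicable. The outputs of that action witness the rule. Thus $M$ is a model of the theory. □

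**Proof of Lemma 2.** Let $a$ be applicable in a reachable state $s$, and take $s'\in res(s,a)$. For predicates outside $L$, interpret old propositions as in $s$ and new ones as in $s'$. A ground instance of a uniform clause has only old or only new propositions, so it is satisfied. So are the effect literals outside $L$, all of which are new.

Interpret $L$ by closing the links of $s$ and of $\mathrm{eff}_a$ under the chain axioms. By induction on derivations, every link has an old second argument, and every link with an old first argument already holds in $s$. Indeed, consider a derivation of $r''(z,x)$ from $r'(z,y)$ and $r(y,x)$. Both $y$ and $x$ are old. If $z$ is old too, both premises hold in $s$, and hence so does the conclusion. We have extended $s$ without changing it, so the task is update-free.

Now assume inherited effects. In a run, let $\kappa_0,\dots,\kappa_m$ be calls, with $m\ge1$, each feeding the next. Suppose $\kappa_0$ and $\kappa_m$ are calls of the same operator $o$. The operators of these calls form a closed walk in the feeding graph, so they lie in one component to which Definition 4 applies. Its first item makes $o$ separable.

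Let $x$ be a linked input of $o$, with label $\lambda$ and with value $d$ in $\kappa_0$, and let $r\in\lambda$. We claim that $r(e,d)$ holds for every output $e$ of every $\kappa_i$. For $i=0$ this is part of the effect. For the step, some output $e$ of $\kappa_i$ is the value of a linked input of $\kappa_{i+1}$, with some label $\mu$. Take $r'\in\mu$ as in Definition 4. Every output $e'$ of $\kappa_{i+1}$ satisfies $r'(e',e)$, and therefore $r(e',d)$.

So $out(\kappa_m)$ satisfies all effect literals involving the inputs of $\kappa_0$. It satisfies the other effect literals because $\kappa_m$ is a call of $o$. □

**Proof of Lemma 3.** Fix a superseding run with model $M$, and a finite $N$.

*Levels and histories.* For a call $\kappa$, let $R(\kappa)$ be the set of rules that have a call $\kappa'\ge\kappa$. The *level* of $\kappa$ is $n+1-|R(\kappa)|$, a number in $\{1,\dots,n\}$. If $\kappa\le\kappa'$, then $R(\kappa')\subseteq R(\kappa)$. Hence:

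(A) Levels do not decrease along $\le$. If $\kappa\le\kappa'$ have the same level, then the rule of $\kappa$ belongs to $R(\kappa')$.

For a finite $X\subseteq M$, let $hist_X(\kappa)$ be the set of triples $(o,i,d)$ such that $d\in X$ and some call $(o,\bar d)\le\kappa$ has $d_i=d$. These sets are subsets of a fixed finite set, and they grow along $\le$.

*Construction.* We define a partial map $h$ from terms to $M$, beginning with $h(c)=c^M$ for constants. Then we treat the layers $k=1,\dots,n$ in turn. A root $(k,o,\bar t)$ is *active* if $h(\bar t)$ is defined and $(o,h(\bar t))$ is a call of level $k$. On terms with inactive roots, $h$ stays undefined.

Process the finitely many nodes with active roots of layer $k$ in any order that puts $(\rho,u)$ before $(\rho,u\delta)$. When node $\nu$ is reached, let $X_\nu$ be the set of values of $h$ defined so far. Given a *starting call* $\alpha(\nu)$ of level $k$, specified below, do the following.

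1. Among the calls of level $k$ that are $\ge\alpha(\nu)$, choose $\beta(\nu)$ with $|hist_{X_\nu}(\beta(\nu))|$ maximum.
2. For each $o\in R(\beta(\nu))$, choose a call $\gamma(\nu,o)\ge\beta(\nu)$ of $o$, and put $h(\nu[o])=out(\gamma(\nu,o))$. Leave $h$ undefined on the other terms at $\nu$.

For the node with root $(k,o,\bar t)$ and empty word, the starting call is $(o,h(\bar t))$.

For the remaining nodes, let $\nu=(\rho,u)$ be processed already, and let $\delta=(o,\pi)$ be a direction. Say that a call $(o,\bar d)$ *fits* $(\nu,\delta)$ if it has level $k$, the map $\pi$ is nonempty, and

$$d_i=h(\nu,\pi(i))\ \text{ for }i\in\mathrm{dom}\,\pi,\qquad d_i\in X_\nu\ \text{ for }i\notin\mathrm{dom}\,\pi.$$

A fitting call is fed by some $\gamma(\nu,o')$, so it is $>\beta(\nu)$. Let $\alpha(\rho,u\delta)$ be a fitting call if there is one, and $\beta(\nu)$ otherwise. In both cases $\beta(\nu)\le\alpha(\rho,u\delta)$. Hence:

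(B) If $u\sqsubseteq v$, then $\alpha(\rho,u)\le\beta(\rho,v)$, and both calls have level $k$.

Suppose that $\alpha(\rho,u)=(o,\bar d)$ and $\nu'=(\rho,v)$ with $u\sqsubseteq v$. By (A) and (B), $\gamma(\nu',o)$ is defined and is $\ge(o,\bar d)$. It either equals that call or supersedes it. Therefore:

(C) In this situation, $h(\nu'[o])$ is defined and $M\models\mathrm{eff}_o(\bar d,h(\nu'[o]))$.

*Verification.* Make $Ex(t)$ true iff $h(t)$ is defined. Make $P(\bar t)$ true iff $h(\bar t)$ is defined and $M\models P(h(\bar t))$. Then (G1) and (G2) hold.

For (G3), assume its premise, and let $W$ be a menu for $(o,\bar t)$. Then $\kappa=(o,h(\bar t))$ is a call, say of level $k$. If $t_i$ lies at a node $\nu$, then $\beta(\nu)<\kappa$. By (A), all entries of $\bar t$ thus have layer at most $k$.

If all have layer less than $k$, the root $(k,o,\bar t)$ is active and starts with $\kappa$. The menu contains a node with this root, and by (C) its disjunct is true.

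Otherwise, let $\nu=(\rho,u)$ be the node of $\bar t$ that was processed last. It has layer $k$. Let $\delta=dir(o,\bar t,\nu)=(o,\pi)$. The entries of $\bar t$ that are not at $\nu$ received their values earlier, so $\kappa$ fits $(\nu,\delta)$. The menu contains a node $\nu'=(\rho,v)$ with $u\delta\sqsubseteq v$. In particular $(\rho,u\delta)$ is a node, and its starting call $\kappa'=(o,\bar d')$ also fits $(\nu,\delta)$. By (C), $\bar e=h(\nu'[o])$ is defined and

$$M\models\mathrm{eff}_o(\bar d',\bar e).\tag{1}$$

Moreover $d'_i=h(t_i)$ for $i\in\mathrm{dom}\,\pi$. If $\pi$ is total, we are done.

If not, consider any $i\notin\mathrm{dom}\,\pi$. The call $\kappa$ has level $k$ and is $\ge\beta(\nu)$. By the choice of $\beta(\nu)$,

$$(o,i,h(t_i))\in hist_{X_\nu}(\kappa)=hist_{X_\nu}(\beta(\nu)).$$

So there is a call $(o,\bar d^{\,i})$ whose $i$-th input is $h(t_i)$, with

$$(o,\bar d^{\,i})\le\beta(\nu)<\kappa'\le\gamma(\nu',o).$$

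By Definition 2, $o$ is separable and

$$M\models\mathrm{eff}_o(\bar d^{\,i},\bar e).\tag{2}$$

Each conjunct of $\mathrm{eff}_o(h(\bar t),\bar e)$ involves at most one input position. If it involves none, or one in $\mathrm{dom}\,\pi$, it holds by (1). If it involves $i\notin\mathrm{dom}\,\pi$, it holds by (2). So the disjunct for $\nu'$ is true. □

**Proof of Lemma 4.** Let $f$ send words of length $j$ to words of length $l_j$. The $l_j$ increase strictly. By induction, $u\delta\sqsubseteq v$ implies $f(u)\delta\sqsubseteq f(v)$. It follows that $f$ maps the longest common prefix of two words to the longest common prefix of their images. This gives injectivity and the converse implication.

It also gives $Lev(f(\bar u))=\{l_j\mid j\in Lev(\bar u)\}$. The letter of $f(u)$ at position $l_j$ is the letter of $u$ at position $j$. Hence $sh(f(\bar u))=sh(\bar u)$.

For the last claim, let $Lev(\bar u)=\{l_0<\dots<l_{N-1}\}$, so that $N\le m^2$. All $u_i$ share a prefix of length $l_0$. Let $f$ map the empty word to that prefix.

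Suppose $f(v)$ is defined, with $|v|=j<N-1$, and let $\delta\in\Delta$. The words $u_i$ that extend $f(v)\delta$ have length at least $l_{j+1}$ and agree on their first $l_{j+1}$ letters, because $Lev(\bar u)$ has no element strictly between $l_j$ and $l_{j+1}$. Let $f(v\delta)$ be their common prefix of that length. If there are no such words, take any extension of $f(v)\delta$ of length $l_{j+1}$.

This is a strong embedding. By induction on $j$, whenever $|u_i|\ge l_j$, it maps the length-$j$ prefix of the $i$-th word of $sh(\bar u)$ to the length-$l_j$ prefix of $u_i$. Since $|u_i|\in Lev(\bar u)$, the claim follows. □

**Proof of Theorem 1.** A term or node contains at most $1+w+\dots+w^{n-1}\le nw^n$ words. A formula of $\Gamma_\omega$ is instantiated with at most $w$ terms and a menu of at most $n+w$ nodes. So it involves at most $Q$ words.

Let a strong embedding $f$ act on terms, nodes and formulas by acting on all their words. By Lemma 4, this preserves and reflects equality of nodes, directions, and the property of being a menu. We obtain two facts.

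(D) If $f$ has height $N$ and $\phi\in\Gamma_N$, then $f(\phi)\in\Gamma_\omega$ and $sh(f(\phi))=sh(\phi)$.

(E) Every formula of $\Gamma_\omega$ equals $f(\phi)$ for some $f$ of height $N\le H$ and some $\phi\in\Gamma_N$.

*Part 1.* Let $J$ satisfy $\Gamma^*$, extended arbitrarily to all atoms, and put $I(A)=J(sh(A))$. By (D) and (E), $I$ satisfies $\Gamma_\omega$. Take the structure whose elements are the terms $t$ with $Ex(t)$ true, and whose predicates are given by $I$. It contains the constants by (G1), and satisfies the universal sentences by (G2). Since menus always exist over $\Delta^{<\omega}$, it satisfies the rules by (G3).

*Part 2.* The sets $\Gamma_N$ increase with $N$, and their union is $\Gamma_\omega$. By Lemma 3 and propositional compactness, some assignment $I$ satisfies $\Gamma_\omega$.

For each $N\le H$, color a strong embedding $f$ of height $N$ by the function $A\mapsto I(f(A))$ on the finitely many atoms over $\Delta^{<N}$. Apply Milliken's theorem for $N=1,\dots,H$ in turn, and compose the resulting embeddings. This gives $g$ of height $\omega$ such that, for $f$ of height at most $H$, the color of $g\circ f$ depends only on that height.

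Put $J(A)=I(g(A))$. By (D), $J$ satisfies $\Gamma_\omega$. Let $A$ be an atom of $\Gamma_H$. If it has no words, then $A=sh(A)$. Otherwise $A=f(sh(A))$ for some $f$ of height $N\le H$. The inclusion of $\Delta^{<N}$ in $\Delta^{<\omega}$ is also a strong embedding of height $N$, so

$$J(A)=I(g(f(sh(A))))=I(g(sh(A)))=J(sh(A)).$$

Hence $J$ satisfies $\Gamma^*$.

*Part 3.* We have $|\Delta|\le n(nw+1)^w$, and $H$ is at most exponential in the size of $T$. So there are at most doubly exponentially many words in $\Delta^{<H}$. A term is a syntax tree with at most $(n+1)w^n$ vertices. Each vertex carries a constant, or else a layer, a rule, a word and a slot. Thus the terms and formulas of $\Gamma_H$, and their shapes, can be enumerated in doubly exponential time. If $n$ and $w$ are bounded, so are $|\Delta|$, $H$ and the size of the syntax trees, and the enumeration takes polynomial time. □

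The lower bounds use tilings. A *tile system* is a finite set of tiles with horizontal and vertical compatibility relations. Let $\leadsto$ be a relation on $\ell$-tuples, given by a conjunction of atoms and two $\ell$-tuples of its variables: $\bar d\leadsto\bar d'$ holds if some satisfying assignment maps these tuples to $\bar d$ and $\bar d'$. The *tiling clauses* for $\leadsto$ use a new $2\ell$-ary predicate $K_p$ for each tile $p$. They are

$$\bigvee_pK_p(\bar x,\bar z),\qquad\neg\big(\bar x\leadsto\bar x'\wedge K_p(\bar x,\bar z)\wedge K_q(\bar x',\bar z)\big),\qquad\neg\big(\bar z\leadsto\bar z'\wedge K_p(\bar x,\bar z)\wedge K_q(\bar x,\bar z')\big),$$

the second for horizontally incompatible and the third for vertically incompatible pairs $(p,q)$. Writing out $\leadsto$ turns them into universally quantified clauses.

In all tasks below, effects are positive, and constraints only propagate links or declare concepts disjoint. No effect assigns two disjoint concepts to an object, so there are no inconsistent actions.

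**Proof of Theorem 2.** The upper bounds follow from Lemmas 1 and 2 and Theorem 1. For coNP-hardness, take no operators, a propositional CNF as $\Phi_{IC}$, and a new proposition as the goal. A plan exists iff the CNF is unsatisfiable.

For co-2NEXPTIME-hardness, we use the following problem. Given a tile system, a tile $p_0$, and $k$ in unary, can the square of side $2^{2^k}$ be tiled with $p_0$ at the origin? It is 2NEXPTIME-hard by the standard encoding of computations as tilings (see Börger, Grädel, & Gurevich, 1997).

Let $\Phi_{IC}$ declare concepts $S_0,\dots,S_k$ pairwise disjoint. The initial literals are $S_0(c)$, $S_0(c')$, $Min(c)$, $Max(c')$ and $Succ(c,c')$. Abbreviate $Hi(y,x)\wedge Lo(y,x')$ by $P(y,x,x')$. For $i<k$, take an operator with precondition $S_i(x)\wedge S_i(x')$ and effect $S_{i+1}(y)\wedge P(y,x,x')$. Monitor the clauses

$$\begin{aligned}
&P(y,x,x)\wedge Min(x)\Rightarrow Min(y),\qquad P(y,x,x)\wedge Max(x)\Rightarrow Max(y),\\
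&P(y,x,z)\wedge P(y',x,z')\wedge Succ(z,z')\Rightarrow Succ(y,y'),\\
&P(y,x,z)\wedge P(y',x',z')\wedge Succ(x,x')\wedge Max(z)\wedge Min(z')\Rightarrow Succ(y,y').
\end{aligned}$$

Also monitor the tiling clauses for $Succ$ and the clause $Min(x)\wedge Min(z)\Rightarrow K_{p_0}(x,z)$, with all their variables restricted to $S_k$. The task has forward effects, fixed arity, and an acyclic feeding graph.

By induction on $i$, ordering pairs lexicographically, every model contains a $Succ$-walk of $2^{2^i}$ elements of $S_i$ from a $Min$ element to a $Max$ element. For $i=k$, the predicates $K_p$ on pairs from this walk give a tiling as required.

Conversely, interpret $S_i$ as a separate copy of $\{0,\dots,2^{2^i}-1\}$. Let $Hi$ and $Lo$ give the two digits of each element of $S_{i+1}$ in base $2^{2^i}$, and give $Min$, $Max$ and $Succ$ their usual meaning. Any tiling as required expands this structure to a model. By Lemma 1, a plan exists iff there is no such tiling. □

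**Proof of Corollary 1.** Work from the innermost existential subformulas outward. Replace $\exists\bar y:\bar x\prec\bar y\wedge\psi(\bar y)$ by $P(\bar x)$, and add

$$\forall\bar x:P(\bar x)\Rightarrow\exists\bar y:\bar x\prec\bar y\wedge P'(\bar y),\qquad\forall\bar y:P'(\bar y)\Rightarrow\psi(\bar y),$$

with new predicates $P,P'$. All replaced occurrences are positive, so the result is equisatisfiable. Apart from the new rules, every sentence is equivalent to a universal one.

Add transitivity of $\prec$, and replace equality by a predicate with the universal axioms of a congruence. The resulting theory has polynomial size. Its rules are separable, and by transitivity all its runs are superseding. Theorem 1 applies. □

**Proof of Theorem 3.** The task $\tau_k$ has pairwise disjoint concepts $S_1,\dots,S_k$, one transitive link predicate $later$, and the initial literal $S_1(c)$. Let $E_1(x,x')$ stand for $later(x',x)$. For $i>1$, let $E_i(x,x')$ stand for $Lo(x,z)\wedge Hi(x',z)$, with an extra input $z$. The operators are:

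- **step**, with precondition $S_1(x)$ and effect $S_1(y)\wedge later(y,x)$;
- **pair**$_i$ for $i<k$, with precondition $S_i(x)\wedge S_i(x')\wedge E_i(x,x')$ and effect $S_{i+1}(y)\wedge Hi(y,x)\wedge Lo(y,x')$.

Monitor $K_1(x)\vee\dots\vee K_8(x)$ and, for each $j\le8$,

$$\neg\big(S_k(x)\wedge S_k(x')\wedge E_k(x,x')\wedge K_j(x)\wedge K_j(x')\big).$$

The only cycle in the feeding graph is the loop at **step**, so the task has inherited effects.

Call $(m_1,\dots,m_i)$ and $(m_2,\dots,m_{i+1})$ *consecutive* if $m_1<\dots<m_{i+1}$.

*A plan exists.* Suppose the theory has a model. It contains $S_1$-elements $e(1),e(2),\dots$ with $later(e(m'),e(m))$ for $m<m'$. Inductively, let $e(m_1,\dots,m_{i+1})$ be a witness of **pair**$_i$ for $e(m_1,\dots,m_i)$ and $e(m_2,\dots,m_{i+1})$. At each stage, the elements of consecutive $i$-tuples satisfy $E_i$; for $i>1$, take $z=e(m_2,\dots,m_i)$. Color each increasing $k$-tuple by some $j$ such that its element satisfies $K_j$. By Ramsey's theorem two consecutive tuples have the same color, contradicting a monitored clause. Lemma 1 gives a plan.

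*Plans are large.* We use the known coloring of shift graphs, in the form of Cole and Vishkin (1986). We claim that the increasing $i$-tuples over $\{1,\dots,b_k\}$ can be colored with $b_{k-i+1}$ colors so that consecutive tuples differ. For $i=1$, give each number its own color.

For the step, view the colors of $i$-tuples as bit strings of length $b_{k-i}/2$. Color an $(i+1)$-tuple by the first position at which the colors of its prefix and suffix differ, together with the prefix's bit there. This uses $b_{k-i}$ colors. If two consecutive $(i+1)$-tuples get the same position, they get opposite bits, since the suffix of the first is the prefix of the second. This proves the claim. For $i=k$ it gives a coloring $\chi$ with 8 colors.

Take an action sequence with fewer than $b_k$ output constants. Follow the trace that makes true only what $\phi_0$, the effects and transitivity require, plus one color per constant as follows. Number the $S_1$-constants in order of creation; there are at most $b_k$. Associate with an output of **pair**$_i$ the union of the tuples of its two linked inputs. By induction, $S_i$-constants related by $E_i$ have consecutive tuples. Color each $S_k$-constant by $\chi$ of its tuple, and all other constants by 1. No monitoring action is ever applicable, so the sequence is not a plan. □

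The undecidability results rest on one further lemma.

**Lemma 5** *Let $T$ be a theory and $\leadsto$ a relation as in the definition of tiling clauses. Suppose that every model of $T$ has an infinite $\leadsto$-walk. Suppose also that some model has a map $ht$ from $\ell$-tuples to $\mathbb N$ with $ht(\bar d')=ht(\bar d)+1$ whenever $\bar d\leadsto\bar d'$. Then it is undecidable whether $T$ is satisfiable together with the tiling clauses of a given tile system.*

**Proof:** In a model of both, the pairs from an infinite walk give a tiling of $\mathbb N^2$. Conversely, given a tiling, let $K_p(\bar d,\bar e)$ hold iff $p$ is the tile at $(ht(\bar d),ht(\bar e))$. Tileability of $\mathbb N^2$ is undecidable (Berger, 1966). □

If every tuple has at most one $\leadsto$-predecessor and there is no infinite backward walk, then such a map $ht$ exists: count the steps backward.

**Proof of Theorem 4.** In the two positive cases, the tasks have inherited effects, with $r'=r$ in Definition 4. So Theorem 2 applies.

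For each other policy we give operators and a relation $\leadsto$ satisfying Lemma 5. Monitoring the tiling clauses respects every policy, so Lemmas 1 and 2 then give undecidability. We write $\lambda(y,x)$ for $\bigwedge_{r\in\lambda}r(y,x)$.

*Case 1: some $\lambda\in\Lambda$ contains $r\notin L_t$.* Take one constant and an operator with empty precondition and effect $\lambda(y,x)$. Let $x\leadsto x'$ mean $r(x',x)$. Every model has an infinite walk. For the second condition, take $\mathbb N$, interpret $r$ as $\{(m+1,m)\mid m\in\mathbb N\}$, and interpret all other link predicates as $>$.

In the remaining cases, all predicates in labels are transitive and $|\Lambda|\ge2$.

*Case 2: there are incomparable $\lambda,\mu\in\Lambda$.* Choose $r\in\lambda\setminus\mu$ and $r'\in\mu\setminus\lambda$. Take the initial literal $A(c)$ and the rules

$$A(x)\Rightarrow\exists y:B(y)\wedge\lambda(y,x),\qquad B(x)\Rightarrow\exists y:A(y)\wedge\mu(y,x).$$

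Define $x\leadsto x'$ by $r(z,x)\wedge r'(x',z)$. Every model has an infinite walk. On $\mathbb N$, let $A$ and $B$ be the even and odd numbers, let $m+1$ be the witness for $m$, and take the least link relations. Then $\leadsto$ relates exactly $2m$ to $2m+2$, so $ht(m)=\lfloor m/2\rfloor$ works.

*Case 3: there are $\mu\subsetneq\lambda$ in $\Lambda$.* Choose $r\in\lambda\setminus\mu$ and $r'\in\mu$. Take the initial literals $A(c)$, $A(c')$, $r'(c',c)$ and the rules

$$\begin{aligned}
A(x)\wedge A(x')\wedge r'(x',x)&\Rightarrow\exists y:B(y)\wedge\lambda(y,x)\wedge\lambda(y,x'),\\
B(x)&\Rightarrow\exists y:A(y)\wedge\mu(y,x).
\end{aligned}$$

Denote their witnesses by $F(x,x')$ and $G(x)$. Define $y\leadsto y'$ by

$$r(y,x)\wedge r(y,x')\wedge r'(x',x)\wedge r(y',x')\wedge r'(y',y).$$

In any model, put $d_0=c$, $d_1=c'$, $e_i=F(d_i,d_{i+1})$ and $d_{i+2}=G(e_i)$. By transitivity of $r'$, these elements are defined and $e_i\leadsto e_{i+1}$.

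Now consider the least Herbrand model. Its elements form a tree in which the parents of $c'$, $F(x,x')$ and $G(x)$ are $c$, $x'$ and $x$, respectively. By induction, $r'$ relates each element exactly to its proper ancestors. The predicate $r$ relates $F(x,x')$ to $x$ and $x'$. Transitivity adds nothing to $r$, since $r$ leads from $B$ to $A$ and these sets are disjoint.

Suppose $e\leadsto e'$. Then $e$ is a proper ancestor of $e'$, and the parent of $e$ is an argument of $e'$. That argument is not the parent of $e'$, so it is the first argument. Hence $e$ is the child of the first argument of $e'$ on the path to $e'$. Predecessors are thus unique and are proper ancestors, so $ht$ exists. □

**Proof of Proposition 1.** Take the initial literal $r(c',c)$. The constraints are transitivity of $r$ and

$$r(z,y)\wedge P(y,x,x')\Rightarrow P(z,x,x').$$

There is one operator, with precondition $r(x',x)$ and effect $r(y,x')\wedge P(y,x,x')$. As in Lemma 2, closing the effect under the constraints adds only facts whose first argument is the new constant. So the task is update-free.

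If $\kappa$ feeds $\kappa'$, then $r(out(\kappa'),out(\kappa))$ holds, by the precondition, the effect and transitivity. The same follows for $\kappa<\kappa'$. The two constraints then give condition 2 of Definition 2. Monitoring preserves both this condition and update-freeness.

Define $(x,x')\leadsto(x',y)$ by $P(y,x,x')$, and denote witnesses by $F(x,x')$. In every model, the sequence $d_0=c$, $d_1=c'$, $d_{i+2}=F(d_i,d_{i+1})$ gives an infinite walk.

The least Herbrand model is a tree in which $c'$ has parent $c$ and $F(x,x')$ has parent $x'$. There, $P(y,x,x')$ holds iff $F(x,x')$ is $y$ or an ancestor of $y$. So $x'$ and $y$ determine $x$, and $x'$ is a proper ancestor of $y$. Hence $ht$ exists. Monitoring the tiling clauses and applying Lemmas 1 and 5 proves the claim. □
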